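# A Short Proof of Darling's Intrinsic Filtering Formulas, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A diffusion on a manifold, with noise of size $\gamma$, is observed once through a noisy nonlinear map. Darling (1998) stated coordinate-free formulas for the conditional mean and variance of the state, with error $O(\gamma^4)$ against $C^1$ test functions. We show that the conditional mean formula is false for that class, and give a short proof of the amended theorem. We assume a $C^4$ drift and observation map, moment bounds, and observation noise of skewness $O(\gamma)$. The mean formula then holds for $C^2$ test functions if the initial and observation errors are Gaussian, and for $C^3$ test functions in general. The variance formula needs one derivative fewer; outside the Gaussian case it describes the mean square error. None of these four orders can be lowered. The proof uses Itô's formula along the deterministic flow, Taylor's formula, and one Gaussian change of variables. For smooth Gaussian models we also find the quadratic coefficient that makes the $C^1$ statement true.

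**AMS (2020) SUBJECT CLASSIFICATION:** Primary: 60G35, 58J65. Secondary: 93E11

**KEY WORDS:** nonlinear filter, small noise expansion, intrinsic location parameter, second fundamental form

# 1 Overview

This paper gives a self-contained proof of the main result of Darling [2], Theorem 6.3, on which the filter of Darling [1] is based. The statement needs the amendments described in Section 1.2.

## 1.1 State Process and Observation

Let $X$ be a diffusion on a manifold $N$, with generator $\xi+\frac12\Delta$ and initial value $\exp_{x_0}U_0$. At time $\delta$ we observe $Y_1\equiv\exp_{\psi(X_\delta)}V_1$, where $\psi$ maps $N$ into a second manifold $M$. The initial error $U_0$, the diffusion coefficient, and the observation error $V_1$ all have size $\gamma$.

Let $x_t$ be the integral curve of $\xi$ from $x_0$, let $y_\delta\equiv\psi(x_\delta)$, and put

$$U_\delta\equiv\exp_{x_\delta}^{-1}X_\delta,\qquad Z_\delta\equiv\exp_{y_\delta}^{-1}Y_1 .$$

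## 1.2 The Theorem and Its Amendments

Darling's theorem makes four assertions, each up to $O(\gamma^4)$:

- (i) The means of $U_\delta$ and $Z_\delta$ are explicit "intrinsic location parameters".
- (ii) $E[U_\delta|Z_\delta]$ is an explicit quadratic polynomial in $Z_\delta$.
- (iii) The conditional variance is given by the Kalman formula.
- (iv) The third moments of the estimation error vanish.

Parts (ii) and (iii) are meant weakly, against functions of $Z_\delta$ that are bounded together with their first derivative.

**Read literally, (ii) is false**, even for a scalar Gaussian model with $\psi(x)=x+x^2$ (Example 6.1). Theorem 5.2 proves all four parts, with Darling's formulas and error order, for test functions having the following numbers of bounded derivatives.

| | part (ii) | part (iii) |
|---|---|---|
| $U_0$, $V_1$ Gaussian | 2 | 1, as stated in [2] |
| moment conditions only | 3 | 2, for the mean square error |

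Section 6 shows that no entry can be lowered.

The first row is the case addressed by the proof in [2]. That proof takes the errors to be Gaussian in its equations (70) and (71), and it uses a second-order remainder for the test function in Step III of its Proposition 4.2.

We also make the following assumptions beyond those stated in [2]:

- $\xi$ and $\psi$ have four derivatives.
- The higher moments of the errors are controlled, and $V_1$ has skewness $O(\gamma)$. Both conditions are automatic in the Gaussian case.
- $U_\delta$ and $Z_\delta$ have bounded moments. Some such convention is required because $\exp^{-1}$ is only locally defined.

Section 6.3 shows that the theorem fails if the first two items are simply omitted.

Alternatively, one can keep the $C^1$ test functions in (ii) and change the quadratic coefficient. Proposition 6.4 does this for smooth Gaussian models. Nothing in Section 6 is used to prove the theorem.

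## 1.3 Method

The proof in [2] expands the random point $(X_\delta,Y_1)$ to third order. It uses Jacobi field and curvature computations for composed exponential maps, three derivatives of the diffusion with respect to a parameter, a stochastic calculation modelled on Darling [3], and a conditioning formula for Gaussian quadratic forms.

We expand functions of that point instead. Transporting a function by the flow of $\xi$ removes the drift from Itô's formula. Substituting the resulting identity into itself once gives its expectation up to $O(\gamma^4)$. This yields the first three moments of $(U_\delta,Z_\delta)$, and the theorem follows by Taylor expansion of the test function. No third-order coefficient is computed, so curvature never appears.

One further lemma passes from the mean square error, which is the quantity estimated in [2], to the conditional variance itself.

## 1.4 Earlier Work

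The model, the intrinsic quantities and the formulas of Theorem 5.2 are due to Darling [1], [2], [3]. We know of no other proof of the theorem.

The tools are classical. Small noise expansion along the deterministic flow is found in Fleming [5] and Freidlin and Wentzell [6], and Darling [3] perturbs a heat flow about the same transported map. Lemma 4.4 is a form of the reference probability method of Kallianpur and Striebel [8]. Kurisaki [9] uses that method to expand continuous-time filters about a linear model. Picard [10] analyses the extended Kalman filter under small noise.

Related filters on Lie groups and on manifolds with a connection are derived by Ye and Chirikjian [12] and by Ge, van Goor and Mahony [7]. Theorem 3.1 of [7] uses the vanishing of odd moments much as we do. Servadio and Cherian [11] derive quadratic updates in Euclidean space from the orthogonality principle.

# 2 Taylor's Formula and the Exponential Map

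## 2.1 Notation

Norms refer to fixed reference metrics, and $c$ denotes constants independent of $\gamma$. For a random tensor $A$, write $A=O_k$ if $(E|A|^r)^{1/r}=O(\gamma^k)$ for every finite $r\ge1$. Call an event **negligible** if its probability is $O(\gamma^k)$ for every $k$.

The inequalities of Hölder, Jensen, Markov, Minkowski and Burkholder–Davis–Gundy give these rules:

- $O_jO_k=O_{j+k}$, and conditional expectation preserves $O_k$.
- If $A=O_k$ and $j<k$, then $\{|A|>\gamma^j\}$ is negligible.
- An $O_0$ variable that vanishes off a negligible event is $O_k$ for every $k$.
- If an adapted process is uniformly $O_k$, so are its $dt$ and Itô integrals over a bounded interval.

All connections are torsion-free, with $C^2$ connectors. If $N$ and $M$ have connectors $\Gamma$ and $\bar\Gamma$, the **second fundamental form** of $\psi:N\to M$ is

$$\nabla d\psi(u\otimes v)\equiv D^2\psi(u\otimes v)-D\psi\,\Gamma(u\otimes v)+\bar\Gamma(D\psi\,u\otimes D\psi\,v).$$

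Direct substitution gives the chain rule of Eells and Sampson [4]:

$$\nabla d(f\circ\psi)=\nabla df\circ(d\psi\otimes d\psi)+df\circ\nabla d\psi. \tag{1}$$

We write $C^k_c$ for compactly supported $C^k$ functions with values in a vector space. A subset is **bounded** if its members have a common compact support and uniformly bounded derivatives up to order $k$.

## 2.2 Lemma

*Let $1\le k\le4$. Uniformly for $f$ in a bounded subset of $C_c^k$, $x$ in a compact set, and $v$ in the domain of $\exp_x$,*

$$f(\exp_xv)=\sum_{j<k}\frac1{j!}\nabla^jf(x)(v^{\otimes j})+O(|v|^k).$$

**Proof:** Along a geodesic $b$, the $j$th derivative of $f(b(t))$ is $\nabla^jf(b'^{\otimes j})$, because $b'$ is parallel. For $j\le4$, the tensor $\nabla^jf$ involves at most two derivatives of the connector. Taylor's formula in $t$ gives the claim for small $v$. For $|v|$ bounded away from zero, every term is $O(|v|^k)$. ◊

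## 2.3 Corollary

*For each point $x$ there is a smooth, compactly supported map $\kappa$ into the tangent space at $x$ such that $\kappa(\exp_xv)=v+O(|v|^4)$ as $v\to0$. At $x$ it satisfies $\kappa=0$, $d\kappa=I$, and $\nabla d\kappa=0$.*

**Proof:** In a chart, Lemma 2.2 gives $\exp_xv=\pi(v)+O(|v|^4)$, where $\pi$ is a cubic polynomial with $D\pi(0)=I$. Let $\kappa$ be the local inverse of $\pi$, multiplied by a cutoff. Comparison with Lemma 2.2 gives the derivatives of $\kappa$. ◊

# 3 Intrinsic Expansion of the State Process

## 3.1 Hypotheses on the State

Let $W$ be a Wiener process in $R^p$, let $\sigma(x)\in L(R^p;T_xN)$, and put $\alpha\equiv\sigma\sigma^T$ and $\Delta f\equiv\nabla df(\alpha)$. The process $X$ starts at $\exp_{x_0}U_0$ and satisfies, for $f\in C^2_c$,

$$d[f(X_t)]=(\xi f+\tfrac12\Delta f)(X_t)\,dt+(df\,\sigma)(X_t)\,dW_t,\qquad 0\le t\le\delta .$$

The tensor $\alpha$ may be degenerate. The connection on $N$ is fixed but arbitrary, so it may be the one that [2] constructs from $\alpha$.

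**(H1)** $\sigma=\gamma\sigma_0$, where $\sigma_0$ is fixed and $C^3$. The vector field $\xi$ is $C^4$ and complete, with flow $\phi_t$.

**(H2)** $U_0$ is independent of $W$, with $U_0=O_1$, $E[U_0]=O(\gamma^4)$, and $E[U_0^{\otimes3}]=O(\gamma^4)$.

The coefficients enter our constants only through bounds on compact sets. Thus $\delta$ may be fixed, or may vary with $\gamma$ in a bounded interval. This includes the scaling $\delta=\gamma^2$ mentioned in [2].

## 3.2 Intrinsic Quantities

Put $x_t\equiv\phi_t(x_0)$, $\tau_s^t\equiv d\phi_{t-s}(x_s)$, and $\Sigma_0\equiv\operatorname{Var}(U_0)$. Following [2], define

$$\Pi_t\equiv\Sigma_0+\int_0^t\tau_s^0\alpha(x_s)(\tau_s^0)^Tds,\qquad \Xi\equiv\tau_0^\delta\Pi_\delta(\tau_0^\delta)^T,$$

$$m\equiv I_{x_0,\Sigma_0}[X_\delta]\equiv\frac12\Big\{\nabla d\phi_\delta(x_0)(\Pi_\delta)-\int_0^\delta\tau_s^\delta\nabla d\phi_s(x_0)(d\Pi_s)\Big\}.$$

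Apply (1) to $\phi_\delta=\phi_{\delta-s}\circ\phi_s$, and evaluate on $d\Pi_s$:

$$\nabla d\phi_\delta(x_0)(d\Pi_s)=\nabla d\phi_{\delta-s}(x_s)(\alpha(x_s))\,ds+\tau_s^\delta\nabla d\phi_s(x_0)(d\Pi_s).$$

Integration gives the form of $m$ that we shall use:

$$m=\frac12\nabla d\phi_\delta(x_0)(\Sigma_0)+\frac12\int_0^\delta\nabla d\phi_{\delta-s}(x_s)(\alpha(x_s))\,ds. \tag{2}$$

The linearized state is

$$\Lambda_t\equiv\tau_0^t(U_0-E[U_0])+\int_0^t\tau_s^t\sigma(x_s)\,dW_s=O_1 .$$

Its final value $\Lambda\equiv\Lambda_\delta$ has mean zero and covariance $\Xi$.

## 3.3 Proposition

*Assume (H1) and (H2). Uniformly for $t\le\delta$ and for $f$ in bounded subsets of the space indicated,*

$$f(X_t)=f(x_t)+O_1,\qquad E[f(X_t)]=f(x_t)+O(\gamma^2),\qquad f\in C_c^2; \tag{3}$$

$$f(X_t)=f(x_t)+df(\Lambda_t)+O_2,\qquad f\in C_c^3; \tag{4}$$

$$E[f(X_\delta)]=f(x_\delta)+df(m)+\tfrac12\nabla df(\Xi)+O(\gamma^4),\qquad f\in C_c^4. \tag{5}$$

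**Proof: Step I.** For $s\le t$ put $f_s\equiv f\circ\phi_{t-s}$. These functions form a bounded subset of the same space as $f$, and $(\partial_s+\xi)f_s=0$. By Itô's formula,

$$f(X_t)=f_0(\exp_{x_0}U_0)+\frac12\int_0^t\Delta f_s(X_s)\,ds+\int_0^t(df_s\,\sigma)(X_s)\,dW_s. \tag{6}$$

The first term is $f(x_t)+df(\tau_0^tU_0)+O_2$, by Lemma 2.2. The second is $O_2$. The third is $O_1$ and has mean zero. This proves (3).

**Step II.** If $f\in C^3_c$, then (3) applies to $\gamma^{-1}df_s\,\sigma$, giving

$$(df_s\,\sigma)(X_s)=df(x_t)\,\tau_s^t\sigma(x_s)+O_2 .$$

Substitution in (6) proves (4).

**Step III.** If $f\in C_c^4$, then (3) applies to $\gamma^{-2}\Delta f_s$, giving $E[\Delta f_s(X_s)]=\Delta f_s(x_s)+O(\gamma^4)$. Take $t=\delta$, and expand the first term of (6) by Lemma 2.2 with $k=4$. Its linear and cubic parts have mean $O(\gamma^4)$, by (H2). Therefore

$$E[f(X_\delta)]=f(x_\delta)+\frac12\nabla df_0(x_0)(\Sigma_0)+\frac12\int_0^\delta\nabla df_s(x_s)(\alpha(x_s))\,ds+O(\gamma^4).$$

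By (1),

$$\nabla df_s(x_s)=\nabla df\circ(\tau_s^\delta\otimes\tau_s^\delta)+df\circ\nabla d\phi_{\delta-s}(x_s).$$

The first summand contributes $\frac12\nabla df(\Xi)$ in total. The second contributes $df(m)$, by (2). ◊

# 4 Joint Distribution of State and Observation

## 4.1 Hypotheses on the Observation

Let $\mathcal F$ be the $\sigma$-field generated by $U_0$, $W$ and $X$, and let $\beta(y)\in T_yM\otimes T_yM$ be the observation covariance.

**(H3)** $\psi$ is $C^4$, and $\beta=\gamma^2\beta_0$, where $\beta_0$ is fixed, $C^3$ and positive definite. The manifold $M$ carries the Levi-Civita connection of the metric $\beta_0^{-1}$.

Choose a measurable frame $F=\gamma F_0$ with $FF^T=\beta$, of class $C^3$ near $y_\delta$, and write $V_1=F(\psi(X_\delta))\zeta$.

**(H4)** $\zeta=O_0$, $\;E[\zeta|\mathcal F]=0$, $\;E[\zeta\otimes\zeta|\mathcal F]=I$, and $E[\zeta^{\otimes3}|\mathcal F]=O_1$.

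**(H5)** The inverse exponential maps, defined on balls of a fixed small radius, are extended measurably so that $U_\delta=O_0$ and $Z_\delta=O_0$.

Any bounded extension satisfies (H5).

In the **Gaussian case**, $U_0$ is Gaussian and $\zeta$ is standard normal and independent of $\mathcal F$. Neither this condition nor (H4) depends on the choice of frame.

## 4.2 The Linearized Model

Put $J\equiv d\psi(x_\delta)$, $\beta_\delta\equiv\beta(y_\delta)$, and

$$n\equiv I_{x_0,\Sigma_0}[\psi(X_\delta)]\equiv Jm+\tfrac12\nabla d\psi(x_\delta)(\Xi),\qquad \hat Z\equiv Z_\delta-n,$$

$$K\equiv J\Xi J^T+\beta_\delta,\qquad G\equiv\Xi J^TK^{-1},\qquad P\equiv(I-GJ)\Xi .$$

The quantities $m,n,\Xi,K,P$ are $O(\gamma^2)$. Since $K\ge\beta_\delta$, we have $G=O(1)$.

Let $\eta\equiv F(y_\delta)\zeta$ and $V\equiv J\Lambda+\eta$. Let $C$ be the covariance of $(\Lambda,V)$, and let $L(u,z)\equiv(u-Gz,z)$. Then

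$$C=\begin{bmatrix}\Xi&\Xi J^T\\ J\Xi&K\end{bmatrix},\qquad LCL^T=\begin{bmatrix}P&0\\0&K\end{bmatrix}. \tag{7}$$

In the Gaussian case it follows that $S\equiv\Lambda-GV$ has law $N(0,P)$ and is independent of $V$.

## 4.3 Proposition

*Assume (H1)–(H5). With $\mu\equiv(m,n)$, the vector $\Theta\equiv(U_\delta,Z_\delta)$ satisfies $\Theta=(\Lambda,V)+O_2$, and*

$$E[\Theta]=\mu+O(\gamma^4),\qquad E[\Theta^{\otimes2}]=C+O(\gamma^4),\qquad E[\Theta^{\otimes3}]=O(\gamma^4). \tag{8}$$

**Proof: Step I.** Give $N\times M$ the product connection, and fix a small neighbourhood $\mathcal O$ of $o\equiv(x_\delta,y_\delta)$. Let $f$ be smooth with compact support in $\mathcal O$, and put $g(x)\equiv f(x,\psi(x))$, so that $g\in C_c^4$. Lemma 2.2 in the second variable gives

$$f(X_\delta,Y_1)=g(X_\delta)+\sum_{j=1}^3\frac1{j!}\nabla_y^jf(X_\delta,\psi(X_\delta))(V_1^{\otimes j})+O_4 .$$

The remainder is uniform, because every term vanishes when $X_\delta$ is outside a fixed compact set. By (H4) and (3):

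- the term $j=1$ has mean zero and equals $d_yf(o)(\eta)+O_2$;
- the term $j=2$ is $O_2$ and has mean $\frac12\nabla^2_yf(o)(\beta_\delta)+O(\gamma^4)$;
- the term $j=3$ is $O_3$ and has mean $O(\gamma^4)$.

Apply (4) and (5) to $g$. The map $x\mapsto(x,\psi(x))$ has derivative $(I,J)$ and second fundamental form $(0,\nabla d\psi)$ at $x_\delta$. Hence (1) gives

$$f(X_\delta,Y_1)=f(o)+df(\Lambda,V)+O_2, \tag{9}$$

$$E[f(X_\delta,Y_1)]=f(o)+df(\mu)+\tfrac12\nabla df(C)+O(\gamma^4). \tag{10}$$

**Step II.** Taking $f=1$ near $o$ in (9) shows that $\{(X_\delta,Y_1)\notin\mathcal O\}$ is negligible.

Let $\kappa$ be given by Corollary 2.3 at $o$, with support in $\mathcal O$. By (9),

$$\kappa(X_\delta,Y_1)=(\Lambda,V)+O_2=O_1 .$$

Near $o$ we have $|\exp_o^{-1}-\kappa|\le c|\kappa|^4$, and leaving any fixed neighbourhood of $o$ is negligible. With (H5), this gives $\Theta=\kappa(X_\delta,Y_1)+O_4$.

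Now (8) follows from (10) with $f=\kappa$, $\kappa^{\otimes2}$ and $\kappa^{\otimes3}$. ◊

In Theorem 5.2, the next lemma is needed only for the last sentence of part (iii).

## 4.4 Lemma (Change of Variables)

*Assume (H1)–(H5), in the Gaussian case. There is a random variable $\ell=1+O_1$ with the following property. Let $\Phi(z)$ be a polynomial of fixed degree whose coefficients are $\mathcal F$-measurable and $O_0$. If $E[\Phi(V)|V]=0$, then $E[\ell\,\Phi(\hat Z)|\hat Z]=O_k$ for every $k$.*

**Proof: Step I.** Near $(0,0)$ define

$$\Psi(u,e)\equiv\exp_{y_\delta}^{-1}\exp_y\big(F(y)F(y_\delta)^{-1}e\big),\qquad y\equiv\psi(\exp_{x_\delta}u).$$

This map is $C^2$, with derivative $(u,e)\mapsto Ju+e$ at the origin.

Put $r\equiv\gamma^{3/4}$. Let $A\in\mathcal F$ be the event that $X_\delta$ lies in the ball of (H5), $|\Lambda|\le r$, and $|U_\delta-\Lambda|\le r^2$. Let $\chi$ be a smooth cutoff, equal to $1$ on the unit ball and supported in the ball of radius $2$. Define

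$$B(e)\equiv1_A\,\chi(e/r)\,\{\Psi(U_\delta,e)-n-J\Lambda-e\}.$$

On $A$, for $|e|\le2r$, the expression in braces is bounded by $c(|U_\delta|^2+|e|^2+|U_\delta-\Lambda|+\gamma^2)$, and its derivative in $e$ by $c(|U_\delta|+|e|)$. Thus $|B|\le cr^2$ and $|DB|\le cr$ everywhere. For small $\gamma$, the map $e\mapsto e+B(e)$ is therefore a diffeomorphism.

By Proposition 4.3, the complement of $A\cap\{|\eta|<r\}$ is negligible. So $Z'\equiv V+B(\eta)$ equals $\hat Z$ off a negligible event, and the bounds above give $B(\eta)=O_2$ and $DB(\eta)=O_1$.

**Step II.** Let $\varphi$ be the $N(0,\beta_\delta)$ density, and put

$$\ell\equiv\det(I+DB(\eta))\,\frac{\varphi(\eta+B(\eta))}{\varphi(\eta)} .$$

Then

$$\log\ell=\log\det(I+DB(\eta))-\langle\beta_\delta^{-1}\eta,B(\eta)\rangle-\tfrac12\langle\beta_\delta^{-1}B(\eta),B(\eta)\rangle. \tag{11}$$

This is $O_1$, and it is bounded in absolute value by $c(r+r^3\gamma^{-2})\le c\gamma^{1/4}$. Hence $\ell=1+O_1$.

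Let $g$ be measurable with $|g|\le1$. Conditioning on $\mathcal F$ and substituting $e'=e+B(e)$ in the integral over $\eta$, we find

$$E[\ell\,g(Z')\Phi(Z')]=E[g(V)\Phi(V)]=0 .$$

Replacing $Z'$ by $\hat Z$ changes the left side by $O(\gamma^k)$ for every $k$, uniformly in $g$. So $Y\equiv E[\ell\,\Phi(\hat Z)|\hat Z]$ satisfies $E|Y|=O(\gamma^k)$ for every $k$. Since $Y=O_0$ and $(E|Y|^j)^2\le E|Y|\;E|Y|^{2j-1}$, the lemma follows. ◊

# 5 Intrinsic Estimation from One Observation

## 5.1 Definition

Let $\mathcal H_k$ be the set of $C^k$ functions on $T_{y_\delta}M$, with values in a fixed Euclidean space, whose derivatives of orders $0,\dots,k$ are bounded by $1$. Up to normalization, the test functions of [2] are those of $\mathcal H_1$.

Darling's quadratic coefficient is $\rho(z\otimes z)\equiv\rho_0(Gz\otimes Gz)$, where

$$\rho_0(u\otimes u)\equiv\tfrac12\big\{(I-GJ)\nabla d\phi_\delta(x_0)(\tau_\delta^0u\otimes\tau_\delta^0u)-G\,\nabla d\psi(x_\delta)(u\otimes u)\big\}.$$

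(In [2] the letter $\rho$ serves for both maps.) The error of his estimate is

$$\hat U\equiv U_\delta-\big\{m+G\hat Z+\rho(\hat Z\otimes\hat Z)-E[\rho(\hat Z\otimes\hat Z)]\big\}. \tag{12}$$

## 5.2 Theorem

*Assume (H1)–(H5). Let $k=2$ in the Gaussian case, and $k=3$ otherwise.*

*(i) $E[U_\delta]=m+O(\gamma^4)$ and $E[Z_\delta]=n+O(\gamma^4)$.*

*(ii) Uniformly for $h\in\mathcal H_k$,*

$$E\big[h(Z_\delta-E[Z_\delta])\otimes\hat U\big]=O(\gamma^4).$$

*Moreover $E[\rho(\hat Z\otimes\hat Z)]=\rho(K)+O(\gamma^4)$, and $\rho(K)=\rho_0(GJ\Xi)$.*

*(iii) Uniformly for $h\in\mathcal H_{k-1}$,*

$$E\big[h(Z_\delta-E[Z_\delta])\otimes\{\hat U\otimes\hat U-(I-GJ)\Xi\}\big]=O(\gamma^4).$$

*In the Gaussian case, $\hat U\otimes\hat U$ may be replaced here by $\operatorname{Var}(U_\delta|Z_\delta)$.*

*(iv) $E[T(\hat U,\hat U,\hat U)]=O(\gamma^4)$ for every tensor $T$ of type $(1,3)$ and norm $1$.*

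**Proof: Step I.** Part (i) is contained in (8).

Since $\mu=O(\gamma^2)$, (8) also shows that $\hat\Theta\equiv\Theta-\mu=O_1$ has first three moments $0$, $C$, $0$, up to $O(\gamma^4)$. Together with $GKG^T=GJ\Xi$, this proves the last sentence of (ii).

By (12), $(\hat U,\hat Z)=L\hat\Theta+\varepsilon$, where $\varepsilon$ is a bounded quadratic form in $\hat\Theta$ minus its mean. Thus $\varepsilon=O_2$ and $E[\varepsilon]=0$. Also $E[\varepsilon\otimes\hat\Theta]=O(\gamma^4)$, since it is a bounded combination of first and third moments of $\hat\Theta$. By (7), up to $O(\gamma^4)$,

$$(\hat U,\hat Z)\quad\text{has first three moments}\quad 0,\quad\begin{bmatrix}P&0\\0&K\end{bmatrix},\quad0 . \tag{13}$$

This proves (iv).

**Step II.** By (i), we may replace $h(Z_\delta-E[Z_\delta])$ by $h(\hat Z)$ throughout. For $h\in\mathcal H_3$,

$$h(\hat Z)\otimes\hat U=\{h(0)+Dh(0)\hat Z+\tfrac12D^2h(0)(\hat Z\otimes\hat Z)\}\otimes\hat U+O_4 .$$

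For $h\in\mathcal H_2$,

$$h(\hat Z)\otimes(\hat U^{\otimes2}-P)=\{h(0)+Dh(0)\hat Z\}\otimes(\hat U^{\otimes2}-P)+O_4 .$$

By (13), every term on the right has mean $O(\gamma^4)$. This proves (ii) and (iii) with $k=3$.

**Step III.** In the Gaussian case, independence saves one derivative. Proposition 4.3 gives $\hat Z=V+O_2$ and $\hat U=S+O_2$.

For $h\in\mathcal H_2$, put $h_1(z)\equiv h(z)-h(0)-Dh(0)z$. Since $|Dh_1(z)|\le|z|$,

$$h_1(\hat Z)\otimes\hat U=h_1(V)\otimes S+O_4 .$$

For $h\in\mathcal H_1$, put $h_0\equiv h-h(0)$. Since $|Dh_0|\le1$,

$$h_0(\hat Z)\otimes(\hat U^{\otimes2}-P)=h_0(V)\otimes(S^{\otimes2}-P)+O_4 .$$

Both leading terms have mean zero, because $S\sim N(0,P)$ is independent of $V$. The terms subtracted from $h$ were treated in Step II.

**Step IV.** Still in the Gaussian case, apply Lemma 4.4 to $\Phi(z)\equiv\Lambda-Gz$, for which $\Phi(V)=S$. Since $\hat U=\Phi(\hat Z)+O_2$ and $\Phi(\hat Z)=O_1$,

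$$E[\hat U|\hat Z]=E[(1-\ell)\Phi(\hat Z)|\hat Z]+O_2=O_2 .$$

Consequently

$$\operatorname{Var}(U_\delta|Z_\delta)=E[\hat U^{\otimes2}|\hat Z]-E[\hat U|\hat Z]^{\otimes2}=E[\hat U^{\otimes2}|\hat Z]+O_4,$$

which completes (iii). ◊

**Remark:** The estimates used only that $\rho$ is bounded. These test classes therefore cannot distinguish Darling's coefficient from any other bounded one, including zero. The class $\mathcal H_1$ can, as the next section shows.

# 6 Sharpness, and the Correct Quadratic Coefficient

In Sections 6.1–6.3, $N=M=R$ with the flat connection and $\beta=\gamma^2$. Unless stated otherwise, $\xi=0$.

## 6.1 Example (Part (ii) Fails for $\mathcal H_1$)

Take $\psi(x)=x+x^2$, $\sigma=\gamma$, any $\delta\in(0,1]$, and $U_0\sim N(0,(1-\delta)\gamma^2)$, with Gaussian observation noise. Then $U_\delta=\gamma a$ and $V_1=\gamma b$, where $a,b$ are independent standard normal variables. We have

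$$m=0,\qquad n=\gamma^2,\qquad G=\tfrac12,\qquad \rho(z\otimes z)=-\tfrac18z^2 .$$

The variables $v\equiv a+b$ and $s\equiv(a-b)/2$ are independent, with variances $2$ and $\frac12$, and

$$a^2-1=\tfrac14(v^2-2)+vs+(s^2-\tfrac12).$$

From (12),

$$\hat Z=\gamma v+\gamma^2(a^2-1),\qquad \hat U=\gamma s-\tfrac12\gamma^2(vs+s^2-\tfrac12)+O_3 .$$

Both displayed terms of $\hat U$ have mean zero given $v$.

The derivative of $H(z)\equiv|z|^{3/2}$ is Hölder continuous of order $\frac12$, so

$$H(\hat Z)=\gamma^{3/2}\{H(v)+\gamma H'(v)(a^2-1)+O_{3/2}\}.$$

It follows that

$$E[H(\hat Z)\hat U]=\gamma^{7/2}E[H'(v)(a^2-1)s]+O(\gamma^4)=\tfrac34\gamma^{7/2}E|v|^{3/2}+O(\gamma^4).$$

Cutting $H$ off away from zero alters $H(\hat Z)$ only on a negligible event. After normalization we obtain a single $h\in\mathcal H_1$, independent of $\gamma$, for which (ii) fails.

The corresponding term is lost in Step II of the proof of Proposition 4.2 in [2]. Third moments of a Gaussian vector are discarded there under a conditional law for which the vector is no longer centred.

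## 6.2 Example (The Non-Gaussian Orders)

Take $\sigma=0$, $\psi(x)=x$, $U_0=\gamma a$, and $V_1=\gamma b$. Here $a=\pm1$ with equal probabilities, and independently $b=-2,0,2$ with probabilities $\frac18,\frac34,\frac18$.

Then $\hat Z=\gamma(a+b)$, $\hat U=\gamma(a-b)/2$, and $P=\gamma^2/2$. Summing over the six outcomes,

$$E\big[\hat Z|\hat Z|^{3/2}\hat U\big]=\frac{3-3^{5/2}}{16}\gamma^{7/2},\qquad E\big[|\hat Z|^{3/2}(\hat U^2-P)\big]=\frac{1-3^{3/2}}{32}\gamma^{7/2}.$$

So (ii) fails for $\mathcal H_2$, and (iii) fails for $\mathcal H_1$.

Also $E[\hat U|\hat Z=3\gamma]=-\gamma/2$, so $E[\operatorname{Var}(U_\delta|Z_\delta)]\le P-\gamma^2/64$. The last sentence of (iii) therefore cannot be extended to the general case.

## 6.3 The Added Hypotheses

Modify Example 6.2 in any of the following ways.

- Let $a,b$ be standard normal, and take the $C^3$ map $\psi(x)=x+|x|^{7/2}$. Then $n=0$ but $E[Z_\delta]=\gamma^{7/2}E|a|^{7/2}$, so (i) fails. A drift equal to $|x|^{7/2}$ near zero, with $\delta=1$, has the same effect on $E[U_\delta]$.
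- Let $b$ have mean zero, variance one, and $E[b^3]\ne0$. Then $E[\hat U^3]=-\gamma^3E[b^3]/8$, so (iv) fails.
- Let $U_0$ equal $\pm1$ with probability $\gamma^2/2$ each, and zero otherwise, and take $\psi(x)=x+x^4$. The moment conditions of [2] hold, but $n=0$ and $E[Z_\delta]=\gamma^2$.

The last example shows that some condition on higher moments is necessary. We assumed all of them for convenience.

## 6.4 Proposition (The Coefficient for $\mathcal H_1$)

*Assume (H1)–(H5), in the Gaussian case, with $\xi,\sigma_0,\beta_0,\psi$ and the connections smooth. Let $Q$ be the second-order term (16) below. Choose a symmetric bilinear map $\lambda$ with $E[Q|\Lambda]=\lambda(\Lambda\otimes\Lambda-\Xi)$, and put $\theta\equiv J\lambda+\frac12\nabla d\psi(x_\delta)$ and*

$$\rho^*(z\otimes z)\equiv(\lambda-G\theta)(Gz\otimes Gz)+2P\,\theta(Gz\otimes\cdot\,)^TK^{-1}z. \tag{14}$$

*Then $\rho^*=O(1)$, and*

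$$E[U_\delta|Z_\delta]=m+G\hat Z+\rho^*(\hat Z\otimes\hat Z-K)+O_3. \tag{15}$$

*With $\rho^*$ in place of $\rho$ in (12), all the estimates of Theorem 5.2 hold, and (ii) holds uniformly for $h\in\mathcal H_1$.*

When $\sigma=0$, the first term of (14) is Darling's $\rho$. In Example 6.1, $\rho^*(z\otimes z)=+\frac18z^2$, whereas $\rho(z\otimes z)=-\frac18z^2$.

**Proof: Step I.** Take $\kappa$ from Corollary 2.3 at $x_\delta$. As in Proposition 4.3, $U_\delta=\kappa(X_\delta)+O_4$.

Use (6) with $f=\kappa$ and $\kappa_s\equiv\kappa\circ\phi_{\delta-s}$. Expand its three terms by Lemma 2.2, (3) and (4), respectively. In view of (2), we obtain $U_\delta=\Lambda+m+Q+O_3$, where

$$Q\equiv\tfrac12\nabla d\phi_\delta(x_0)(\Lambda_0\otimes\Lambda_0-\Sigma_0)+\int_0^\delta d(d\kappa_s\,\sigma)(x_s)(\Lambda_s)\,dW_s=O_2. \tag{16}$$

This is an $L^2$ limit of centred quadratic forms in variables that are centred and jointly Gaussian with $\Lambda$. Its conditional mean given $\Lambda$ is therefore a centred quadratic form in $\Lambda$, so $\lambda$ exists.

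**Step II.** In normal coordinates at $y_\delta$, both $\bar\Gamma$ and $D\beta$ vanish at the origin. Choose $F=\beta^{1/2}$ in these coordinates. The map $\Psi$ of Lemma 4.4 is now smooth, with second-order Taylor polynomial $Ju+e+\frac12\nabla d\psi(u\otimes u)$. Hence $DB(\eta)=O_2$ and $B(\eta)=R+O_3$, where

$$R\equiv JQ+\tfrac12\nabla d\psi(\Lambda\otimes\Lambda-\Xi).$$

By (11), $1-\ell=\langle\beta_\delta^{-1}\eta,R\rangle+O_2$. Therefore

$$U_\delta-m-G\hat Z=\ell\,(\Lambda-G\hat Z)+\Phi(\hat Z)+O_3, \tag{17}$$

where

$$\Phi(z)\equiv Q+\langle\beta_\delta^{-1}(z-J\Lambda),R\rangle(\Lambda-Gz).$$

**Step III.** We compute $w(V)\equiv E[\Phi(V)|V]$. Conditioning first on $(\Lambda,\eta)$ replaces $Q$ and $R$ by $\lambda(\Lambda^{\otimes2}-\Xi)$ and $\theta(\Lambda^{\otimes2}-\Xi)$. Next substitute

$$\Lambda=GV+S,\qquad\beta_\delta^{-1}\eta=K^{-1}V-\beta_\delta^{-1}JS,$$

and average over $S\sim N(0,P)$. Up to an additive constant, the result is

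$$\lambda(GV\otimes GV)+2P\,\theta(GV\otimes\cdot\,)^TK^{-1}V-PJ^T\beta_\delta^{-1}\theta(GV\otimes GV).$$

Since $PJ^T=G\beta_\delta$, this equals $\rho^*(V\otimes V)$.

Averaging over $\eta$ first shows that $E[\Phi(V)]=E[Q]-GE[R]=0$. Thus $w(z)=\rho^*(z\otimes z-K)$. As $w(V)=O_2$ and $K\ge\beta_\delta$, we also have $\rho^*=O(1)$.

**Step IV.** Apply Lemma 4.4 to $\Phi-w$:

$$E[\Phi(\hat Z)|\hat Z]-w(\hat Z)=E[(1-\ell)(\Phi-w)(\hat Z)|\hat Z]+O_3=O_3 .$$

The same lemma shows that the first term on the right of (17) has conditional mean $O_3$. This proves (15).

Now define $\hat U$ using $\rho^*$. The proof of Theorem 5.2 applies because $\rho^*$ is bounded. In particular $E[\hat U]=O(\gamma^4)$, and (15) gives $E[\hat U|\hat Z]=O_3$. For $h\in\mathcal H_1$ we have $h(\hat Z)=h(0)+O_1$, so $E[h(\hat Z)\otimes\hat U]=O(\gamma^4)$. ◊

## 6.5 Example (The Gaussian Order in Part (iii))

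It remains to check that bounded continuous test functions do not suffice in (iii). In Example 6.1,

$$\hat U^2-P=\gamma^2(s^2-\tfrac12)-\gamma^3s(vs+s^2-\tfrac12)+O_4 .$$

Take $h(z)\equiv\sin(z/\gamma)\in\mathcal H_0$, so that $h(\hat Z)=\sin v+\gamma(a^2-1)\cos v+O_2$. Then

$$E[h(\hat Z)(\hat U^2-P)]=\tfrac12\gamma^3\{E[\cos v]-E[v\sin v]\}+O(\gamma^4)=-\frac{\gamma^3}{2e}+O(\gamma^4).$$

So (iii) does not hold uniformly on $\mathcal H_0$.

# References

[1] R. W. R. Darling, Geometrically intrinsic nonlinear recursive filters I: algorithms. arXiv:math/9809028 (1998).

[2] R. W. R. Darling, Geometrically intrinsic nonlinear recursive filters II: foundations. arXiv:math/9809029 (1998).

[3] R. W. R. Darling, Intrinsic location parameter of a diffusion process. *Electron. J. Probab.* 7 (2002), paper 3, 1–23.

[4] J. Eells and J. H. Sampson, Harmonic mappings of Riemannian manifolds. *Amer. J. Math.* 86 (1964), 109–160.

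[5] W. H. Fleming, Stochastic control for small noise intensities. *SIAM J. Control* 9 (1971), 473–517.

[6] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[7] Y. Ge, P. van Goor and R. Mahony, The geometry of extended Kalman filters on manifolds with affine connection. arXiv:2506.05728 (2025).

[8] G. Kallianpur and C. Striebel, Estimation of stochastic systems: arbitrary system process with additive white noise observation errors. *Ann. Math. Statist.* 39 (1968), 785–801.

[9] M. Kurisaki, Asymptotic expansion for nonlinear filtering in the small system noise regime. arXiv:2509.23920 (2025). See also: Asymptotic expansion of the Kallianpur–Striebel formula under perturbations of linear models. arXiv:2608.05842 (2026).

[10] J. Picard, Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51 (1991), 843–885.

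[11] S. Servadio and C. Cherian, Quadratic extended and unscented Kalman filter updates. arXiv:2506.06256 (2025).

[12] J. Ye and G. S. Chirikjian, Uncertainty propagation and Bayesian fusion on unimodular Lie groups from a parametric perspective. arXiv:2401.03425 (2024).
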